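# Averaged Global Momentum Compression: Optimal Sparse Communication without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Global momentum compression (GMC) combines error feedback with a momentum term shared by all workers. Its convergence theorem requires a smooth objective and a momentum coefficient of the order of the compression parameter $\delta$. We remove both requirements. Our method, averaged GMC (AGMC), changes only the point at which gradients are evaluated. It converges on Lipschitz non-convex objectives for every momentum coefficient $\beta\in[0,1)$ and every $\delta$-approximate compressor, and it recovers the rate of GMC on smooth objectives. For any fixed $\beta$ and any positively homogeneous compressor, the variant AGMC+ finds a $(\rho,\epsilon)$-Goldstein stationary point in
$$O\Big(\frac{\Delta}{\rho\epsilon^3}\Big(\frac{\sigma^2}{Kb}+\frac{M^2}{\delta}\Big)\Big)$$
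iterations. Here $K$ is the number of workers, $b$ the batch size, $\sigma^2$ the gradient variance, $M$ the Lipschitz constant and $\Delta$ the initial gap. We also prove a matching lower bound for all randomized algorithms. This determines the dimension-free complexity up to an absolute constant for $K\ge2$ and small $\epsilon$.

## 1 Introduction

Training a model on data held by $K$ workers amounts to solving
$$\min_{w\in\mathbb R^d}F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad F_k(w)=\mathbb E_{\xi\sim\mathcal D_k}f(w;\xi),\tag{1}$$
where $\mathcal D_k$ is the data of worker $k$. For networks with ReLU units, max pooling or a hinge loss, $F$ is in general neither convex nor smooth.

When $d$ is large, workers save bandwidth by sending only a few components of each vector. Two common choices are top-$s$ and random blockwise gradient sparsification (RBGS). Error feedback (Stich et al., 2018; Karimireddy et al., 2019) stores the unsent part and adds it to the next message.

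Shi et al. (2019) added global momentum to this scheme and called the result GMC. Their main theorem gives the rate $O(1/\sqrt{KT})$ for the squared gradient norm. It assumes bounded gradients, smoothness, and $\beta\le\delta/(4\sqrt{2+\delta})$. At the ratio $\delta=1/1024$ of their experiments, the last condition forces $\beta<2\cdot10^{-4}$, whereas the experiments use $\beta=0.9$. Related recursions have been analyzed by assuming bounded errors (Tang et al., 2021), or for a single buffer with decaying feedback (Moayedikia, 2026).

The smooth theory has since advanced. NEOLITHIC (Huang et al., 2022) is optimal up to logarithms. EF21-SGDM (Fatkhullin et al., 2023) and EControl (Gao et al., 2024) do not need bounded gradients. All these bounds diverge as the smoothness constant $L$ grows. Applying them after randomized smoothing at radius $\rho$ gives $L$ of order $\sqrt d\,M/\rho$, so the resulting complexity grows with the dimension.

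Without smoothness, the standard target is a Goldstein stationary point (Goldstein, 1977; Zhang et al., 2020). On one machine, Cutkosky et al. (2023) obtained the optimal order $\rho^{-1}\epsilon^{-3}$ by a reduction to online learning. Kornowski (2026) showed that this order is necessary even with exact gradients. In decentralized networks, Wan et al. (2026) give dimension-free bounds without compression, and Zhang et al. (2026) study subgradient-type methods with compression.

For non-smooth convex problems with compression, Islamov et al. (2025) and Yang et al. (2026) give lower and upper bounds. The best dimension-free bound for (1) that we know how to obtain from earlier results combines the regret bound of Yang et al. with the reduction of Cutkosky et al. It has order $\Delta G^2/(\delta\rho\epsilon^3)$, where $G$ bounds the stochastic gradients. This bound multiplies the noise by $1/\delta$ and does not improve with $K$.

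Our contributions are the following.

- We prove a convergence theorem for AGMC with no smoothness assumption and no restriction on $\beta\in[0,1)$ (Theorem 1). It implies the rate of Shi et al. when $F$ is smooth. Our residual bound also removes the restriction on $\beta$ for unmodified GMC (Theorem 2).
- For AGMC+ we replace $G^2/\delta$ by $\sigma^2/(Kb)+M^2/\delta$ (Theorem 3). The noise term has linear speedup and is unaffected by compression.
- We show that no randomized algorithm improves either term (Theorem 4).

To our knowledge, these are the first matching dimension-free bounds for non-smooth non-convex learning with $\delta$-approximate compressors. We do not claim better lower-order terms than NEOLITHIC or EF21-SGDM on smooth problems.

## 2 Preliminary

### 2.1 Notations

The symbol $\|\cdot\|$ is the Euclidean norm. For a tuple $a=(a_1,\dots,a_K)$ of vectors, put $\bar a=\frac1K\sum_ka_k$ and $|a|^2=\frac1K\sum_k\|a_k\|^2$. For a sequence of random vectors, put $\|v\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2$. Given a learning rate $\eta$ and a momentum coefficient $\beta$, we write
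$$\alpha=1-\beta,\qquad\gamma=\eta/\alpha .$$

### 2.2 Problem Formulation

Let $\partial_\rho F(w)$ be the closed convex hull of the gradients of $F$ at points within distance $\rho$ of $w$. We call $w$ **$(\rho,\epsilon)$-stationary** if $\partial_\rho F(w)$ contains a vector of norm at most $\epsilon$. If $\nabla F$ is $L$-Lipschitz, such a point satisfies $\|\nabla F(w)\|\le\epsilon+L\rho$.

### 2.3 Global Momentum Compression

Let $\mathcal C$ be a compressor. Let $g_{t,k}$ be the average of $b$ stochastic gradients computed by worker $k$ at a common query point $x_t$. Starting from $w_{-1}=w_0$ and $e_{0,k}=0$, consider
$$\begin{aligned}u_{t,k}&=e_{t,k}+g_{t,k}-\tfrac\beta\eta(w_t-w_{t-1}),&c_{t,k}&=\mathcal C(u_{t,k}),\\ e_{t+1,k}&=u_{t,k}-c_{t,k},&w_{t+1}&=w_t-\eta\bar c_t.\end{aligned}\tag{2}$$
Worker $k$ sends $c_{t,k}$, and the server broadcasts $w_{t+1}-w_t$. GMC is the case $x_t=w_t$.

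## 3 Averaged Global Momentum Compression

### 3.1 Framework of AGMC

**Algorithm 1 (AGMC).** The inputs are $w_0$, $\eta>0$, $\beta\in[0,1)$, and integers $N\ge1$ and $T\ge2N$. Set $y_{-1}=w_0$. For $t=0,\dots,T-1$:

1. Every node computes $y_t=y_{t-1}+(w_t-y_{t-1})/N$.
2. Using a common seed, the workers draw $s_t$ uniformly from $[0,1]$ and set $x_t=y_{t-1}+s_t(y_t-y_{t-1})$.
3. The workers and the server perform (2).

The output is $\hat w=y_{\tau-1}$, where $\tau$ is drawn independently and uniformly from $\{0,\dots,T-N\}$.

Steps 1 and 2 need one extra stored vector and no communication.

### 3.2 Benefit of Averaging

Some change to GMC is necessary. With exact gradients and top-$s$ it is deterministic, and deterministic first-order methods have no dimension-free guarantee for Goldstein stationarity (Jordan et al., 2023).

The random query point gives the identity
$$\mathbb E[F(y_t)-F(y_{t-1})]=\mathbb E\langle\nabla F(x_t),y_t-y_{t-1}\rangle,\tag{3}$$
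which takes the place of the descent lemma. This device comes from Zhang et al. (2020) and Cutkosky et al. (2023). Zhang and Cutkosky (2024) and Ahn et al. (2024) used such identities with unclipped momentum and with iterate averaging.

Averaging has a second role here. The step $y_t-y_{t-1}$ is proportional to a discounted sum of about $N$ gradients. The compression errors in this sum telescope, so their total does not grow with $N$.

### 3.3 Convergence of AGMC

We keep the assumptions of Shi et al. other than smoothness. The proofs for this section are in Appendix A.

**Assumption 1.** For some $\delta\in(0,1]$ and all $u$, $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$. In each iteration, $\mathcal C$ may use a fresh seed common to all workers and fresh i.i.d. private seeds.

**Assumption 2.** Each $F_k$ is differentiable with $\|\nabla F_k\|\le M$. Samples are drawn independently. For $\xi\sim\mathcal D_k$ and all $w$, $\mathbb E\nabla f(w;\xi)=\nabla F_k(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla F_k(w)\|^2\le\sigma^2$.

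**Assumption 3.** $F(w_0)-\inf F\le\Delta$.

Define the carried residual $r_{t,k}=e_{t,k}+\beta\bar c_{t-1}$, with $\bar c_{-1}=0$. Then $r_0=0$ and $u_t=r_t+g_t$. The first lemma restates the auxiliary sequence of Shi et al.

**Lemma 1.** The sequence $z_t=w_t-\gamma\bar r_t$ satisfies $z_{t+1}=z_t-\gamma\bar g_t$.

The next lemma replaces the step where their analysis restricts $\beta$. Its proof uses an energy that weights the mean of the residuals $1/\alpha$ times more heavily than their deviations from the mean.

**Lemma 2.** Under Assumptions 1 and 2, for every $\beta\in[0,1)$, both GMC and AGMC satisfy $\|\bar r\|_T\le R_1$, where
$$R_1^2=\frac{4M^2}{\alpha^2\delta^2}+\frac{2\sigma^2}{\delta b}\Big(1+\frac\beta{\alpha K}\Big).$$

To state the main result, put
$$\hat g=\frac1N\sum_{t=\tau}^{\tau+N-1}\nabla F(x_t),\qquad\hat\rho=\sum_{t=\tau}^{\tau+N-1}\|y_t-y_{t-1}\|.$$
These query points lie on a path of length $\hat\rho$ starting at $\hat w$, so $\hat g\in\partial_{\hat\rho}F(\hat w)$.

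**Theorem 1.** Let Assumptions 1–3 hold, and let $\beta\in[0,1)$ and $\eta>0$ be arbitrary. Let $R\ge\|\bar r\|_T$, for example $R=R_1$, and let $Q=\|\nabla F(x)\|_T\le M$. Then AGMC satisfies
$$\mathbb E\|\hat g\|^2\le28\,\mathcal E,\qquad\mathbb E\hat\rho^2\le4\gamma^2(N^2\mathcal E+4R^2),$$
where
$$\mathcal E=\frac{2\Delta}{\gamma T}+\frac1N\Big(\frac{\sigma^2}{Kb}+Q^2+4QR\Big).$$

**Corollary 1.** Let $\epsilon\le\min\{M,\Delta/\rho\}$, and let $R$ bound $\|\bar r\|_T$ for all choices of $\eta,N,T$. Put $S=\sigma^2/(Kb)+M^2+4MR$ and choose
$$N=\Big\lceil\frac{400S}{\epsilon^2}\Big\rceil,\qquad\gamma=\frac\rho{N\epsilon},\qquad T=\Big\lceil\frac{800N\Delta}{\rho\epsilon}\Big\rceil.$$
Then $\hat w$ is $(\rho,\epsilon)$-stationary with probability at least $4/5$. For $R=R_1$,
$$T=O\Big(\frac\Delta{\rho\epsilon^3}\Big(\frac{\sigma^2}{Kb}+\frac{M^2}{(1-\beta)\delta}+\frac{M\sigma}{\sqrt{\delta b}}\Big)\Big).\tag{4}$$

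**Remark 1.** Differentiability can be dropped by the perturbation used in Cutkosky et al. (2023). Suppose the losses are Lipschitz and Assumption 2 holds almost everywhere. Replace $f(w;\xi)$ by $f(w+\rho v;\xi)$, where $v$ is uniform in the unit ball and is drawn with each sample. The new local objectives satisfy Assumption 2 with variance at most $\sigma^2+M^2$, and the initial gap is at most $\Delta+\rho M$. Using a smaller perturbation radius $\rho'\le\min\{\rho,\Delta/M\}$ keeps the gap below $2\Delta$. A $(\rho,\epsilon)$-stationary point of the new problem is then $(2\rho,\epsilon)$-stationary for $F$, and the order of (4) is unchanged.

On smooth problems we obtain the rate of Shi et al. for all $\beta$.

**Theorem 2.** Let Assumptions 1–3 hold, let $\nabla F$ be $L$-Lipschitz, and let $\beta\in[0,1)$. Put
$$\mathcal B=\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}{Kb}+2L^2\gamma^2R_1^2.$$

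(a) If $\eta\le(1-\beta)/(2L)$, GMC satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\mathcal B$.

(b) If $N\ge512$ and $\gamma=1/(LN)$, AGMC satisfies $\mathbb E\|\nabla F(\hat w)\|^2=O(\mathcal B)$.

**Remark 2.** Part (a) has the same step-size range and the same first two terms as the theorem of Shi et al. Taking $\gamma$ of order $\sqrt{K/T}$ gives $O(1/\sqrt{KT})$ for large $T$ in both parts.

## 4 AGMC+

The last term of (4) is dominated by the second when $\sigma^2\le bM^2/\delta$. For larger noise it can matter, because the residuals of different workers need not cancel on average. We now remove this term. The proofs are in Appendix B.

Call $\mathcal C$ **averaging** if there is $\theta\in[\delta,1]$ such that, for every tuple $u$,
$$\mathbb E\Big\|\frac1K\sum_k\big(u_k-\mathcal C(u_k)\big)\Big\|^2\le(1-\theta)\|\bar u\|^2+\frac\theta K|u|^2.\tag{5}$$
A linear compressor with a common seed commutes with the mean, as used by Vogels et al. (2019). It therefore satisfies (5) with $\theta=\delta$. This covers RBGS.

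Call $\mathcal C$ **positively homogeneous** if $\mathcal C(\lambda u)=\lambda\mathcal C(u)$ for all $\lambda\ge0$ and all seeds. Top-$s$, random-$s$, RBGS and scaled sign have this property.

**AGMC+** is Algorithm 1 run with
$$\mathcal C^+(u)=O^\top\mathcal C(Ou),$$
where $O$ is a uniformly random orthogonal matrix, drawn from a public seed independently for each worker and iteration. The worker transmits only $\mathcal C(Ou)$. The server can keep its broadcast sparse by forwarding these $K$ messages. Random rotations are a known tool in distributed mean estimation (Suresh et al., 2017; Vargaftik et al., 2021). They cost local computation, which our bounds do not count.

**Lemma 3.** If $\mathcal C$ is positively homogeneous and satisfies Assumption 1, then $\mathcal C^+$ satisfies Assumption 1 and is averaging.

**Lemma 4.** Under Assumptions 1 and 2, an averaging compressor gives $\|\bar r\|_T\le R_2$, where
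$$R_2^2=\frac{16M^2}{\alpha^2\delta^2}+\frac{8\sigma^2}{\alpha\delta Kb}.$$

**Theorem 3.** Let Assumptions 1–3 hold, with $\beta\in[0,1)$ and $\epsilon\le\min\{M,\Delta/\rho\}$. Run AGMC with an averaging compressor, or AGMC+ with a positively homogeneous one. With the parameters of Corollary 1 for $R=R_2$, the output is $(\rho,\epsilon)$-stationary with probability at least $4/5$, and
$$T=O\Big(\frac\Delta{\rho\epsilon^3}\Big(\frac{\sigma^2}{Kb}+\frac{M^2}{(1-\beta)\delta}\Big)\Big).$$

## 5 Lower Bound

We consider all algorithms whose iterations have the following form.

1. Each worker draws $b$ independent samples. For each sample it queries $f(w;\xi)$ and $\nabla f(w;\xi)$ at one point of its choice.
2. Each worker passes one vector to $\mathcal C$, and the server receives the results.
3. The server broadcasts any information, without compression.

The server produces the output. The nodes may use arbitrary measurable computations, private query points and shared randomness.

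Such an algorithm is **zero-respecting** if each node's queries, messages and output are supported on coordinates that were non-zero in gradients or messages it has received.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $b\ge1$, $\delta\in(0,1]$, $\sigma\ge0$ and $M,\Delta,\rho>0$. Suppose that
$$0<\epsilon\le c\min\Big\{M,\frac\Delta\rho,\frac{M^2\rho}\Delta\Big\},\qquad T\le\frac{c\Delta}{\rho\epsilon^3}\Big(\frac{\sigma^2}{Kb}+\frac{M^2}\delta\Big),$$
and that $d$ is sufficiently large. In each case below, there is a problem satisfying Assumptions 2 and 3 on which the output after $T$ iterations is $(\rho,\epsilon)$-stationary with probability at most $1/3$.

(a) The algorithm is arbitrary. The compressor returns $u$ with probability $\delta$ and $0$ otherwise, using a coin common to all workers.

(b) The algorithm is zero-respecting. The compressor is RBGS with a common seed and keeps each coordinate with probability $\delta$.

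The proof is in Appendix C.

**Remark 3.** Both compressors are positively homogeneous and satisfy Assumption 1. Theorem 3 is therefore optimal over that class for each fixed $\beta$. This is a worst-case statement, and it leaves open whether top-$s$ in particular allows a better rate.

**Remark 4.** In Theorem 2, compression affects only a lower-order term. Theorem 4 shows that this is impossible without smoothness. Linear speedup ends at $Kb$ of order $\delta\sigma^2/M^2$, however small $\epsilon$ is.

## 6 Conclusion

Evaluating gradients along a moving average of the GMC iterates gives convergence without smoothness and for every momentum coefficient in $[0,1)$. With RBGS, or with any positively homogeneous compressor after a random rotation, the iteration count matches our worst-case lower bound. The results are theoretical, and an empirical study of the averaging step remains to be done.

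## Appendix A. Convergence Analysis of AGMC

All second moments below are finite, by induction on $t$.

### A.1 Proof of Lemma 1

Since $\bar e_{t+1}=\bar u_t-\bar c_t$,
$$\bar r_{t+1}=\bar r_t+\bar g_t-\alpha\bar c_t=\beta\bar u_t+\alpha\bar e_{t+1}.\tag{6}$$
The first expression and $w_{t+1}=w_t-\gamma\alpha\bar c_t$ give the claim. ∎

### A.2 Proof of Lemma 2

Define a bilinear form on tuples by
$$V(a,a')=\frac1K\sum_k\langle a_k,a'_k\rangle+\frac\beta\alpha\langle\bar a,\bar a'\rangle,$$
and write $V(a)=V(a,a)\ge0$. Note that $V(a,a')\le|a|\,|a'|/\alpha$.

*Compression step.* We have $r_{t+1,k}=e_{t+1,k}+\beta\bar c_t$ and $\bar r_{t+1}=\bar u_t-\alpha\bar c_t$. Hence
$$\begin{aligned}V(r_{t+1})&=|e_{t+1}|^2+2\beta\langle\bar e_{t+1},\bar c_t\rangle+\beta^2\|\bar c_t\|^2+\frac\beta\alpha\|\bar u_t-\alpha\bar c_t\|^2\\&=|e_{t+1}|^2+\frac\beta\alpha\|\bar u_t\|^2-\beta\|\bar c_t\|^2,\end{aligned}$$
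where we used $\bar e_{t+1}-\bar u_t=-\bar c_t$ and $\alpha+\beta=1$. Assumption 1 gives
$$\mathbb EV(r_{t+1})\le\mathbb EV(u_t)-\delta\,\mathbb E|u_t|^2.$$

*Gradient step.* Put $\mu_{t,k}=\nabla F_k(x_t)$. Given the past and $x_t$, the vectors $g_{t,k}-\mu_{t,k}$ are centered and independent. Therefore
$$\mathbb EV(g_t-\mu_t)\le\Sigma:=\frac{\sigma^2}b\Big(1+\frac\beta{\alpha K}\Big).$$
Using $V(r+\mu)\le V(r)+2V(r+\mu,\mu)$ and $|\mu_t|\le M$, we obtain
$$\begin{aligned}\mathbb EV(u_t)&\le\mathbb EV(r_t)+2\,\mathbb EV(u_t,\mu_t)+\Sigma\\&\le\mathbb EV(r_t)+\frac\delta2\mathbb E|u_t|^2+\frac{2M^2}{\alpha^2\delta}+\Sigma.\end{aligned}$$

Combining the two steps and summing from $r_0=0$ yields
$$\frac1T\sum_{t<T}\mathbb E|u_t|^2\le R_1^2.\tag{7}$$
By (6) and convexity, $\mathbb E\|\bar r_{t+1}\|^2\le\beta\mathbb E|u_t|^2+\alpha\mathbb E|e_{t+1}|^2\le\mathbb E|u_t|^2$. The lemma follows. ∎

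### A.3 Proof of Theorem 1

Let $q=1-1/N$, $m_0=0$ and $a_{-1}=0$, and define
$$m_{t+1}=qm_t+\bar g_t,\qquad a_t=qa_{t-1}+\bar r_t/N,\qquad p_t=\bar r_t-a_{t-1}.$$
The sequence $(a_{t-1})$ is a convolution of $(\bar r_t)$ with non-negative weights of total mass at most one. Hence $\|p\|_T\le2R$.

Lemma 1 and the definition of $y_t$ give
$$w_{t+1}-y_t=q(w_t-y_{t-1})+\gamma(\bar r_{t+1}-\bar r_t-\bar g_t).$$
By induction, $w_t-y_{t-1}=\gamma(p_t-m_t)$, so
$$y_t-y_{t-1}=\frac\gamma N(p_t-m_t).\tag{8}$$

The function $F$ is Lipschitz and differentiable, and $s_t$ is independent of $(y_{t-1},y_t)$. The fundamental theorem of calculus therefore gives (3). Sum (3) over $t$ and insert (8). Since $m_t$ is determined before iteration $t$,
$$\frac1T\sum_{t<T}\mathbb E\langle\bar g_t,m_t\rangle=\frac1T\sum_{t<T}\mathbb E\langle\nabla F(x_t),m_t\rangle\le\frac{N\Delta}{\gamma T}+2QR.$$
Squaring the recursion for $m_t$ and summing gives
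$$\|m_T\|^2+(1-q^2)\sum_{t<T}\|m_t\|^2=2q\sum_{t<T}\langle\bar g_t,m_t\rangle+\sum_{t<T}\|\bar g_t\|^2.$$
Now $1-q^2\ge1/N$ and $\|\bar g\|_T^2\le Q^2+\sigma^2/(Kb)$. Consequently,
$$\frac1T\sum_{t=0}^T\mathbb E\|m_t\|^2\le N^2\mathcal E.$$
The index $\tau$ takes at least $T/2$ values, so
$$\mathbb E\|m_{\tau+j}\|^2\le2N^2\mathcal E\quad(0\le j\le N),\qquad\mathbb E\|p_{\tau+j}\|^2\le8R^2\quad(0\le j<N).\tag{9}$$

Summing the recursion over the window gives
$$\sum_{t=\tau}^{\tau+N-1}\bar g_t=m_{\tau+N}-m_\tau+\frac1N\sum_{t=\tau}^{\tau+N-1}m_t.$$
By (9) and Minkowski's inequality, the window average of $\bar g_t$ has $L^2$ norm at most $3\sqrt{2\mathcal E}$. It differs from $\hat g$ by an average of $N$ martingale differences, whose second moment is at most $\sigma^2/(KbN)\le\mathcal E$. Thus
$$\mathbb E\|\hat g\|^2\le(3\sqrt2+1)^2\mathcal E\le28\,\mathcal E.$$
Finally, (8) and (9) give $(\mathbb E\hat\rho^2)^{1/2}\le\sqrt2\,\gamma(N\sqrt{\mathcal E}+2R)$, which implies the second bound. ∎

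### A.4 Proof of Corollary 1

The parameters satisfy $T\ge2N$, $\mathcal E\le\epsilon^2/200$ and $R\le S/(4M)\le N\epsilon/1600$. Theorem 1 gives $\mathbb E\|\hat g\|^2\le0.14\epsilon^2$ and $\mathbb E\hat\rho^2\le0.03\rho^2$. By Markov's inequality, $\|\hat g\|\le\epsilon$ and $\hat\rho\le\rho$ hold together with probability at least $4/5$.

We have $T=O(\Delta S/(\rho\epsilon^3))$. The bound (4) follows from the formula for $R_1$ and
$$\frac{2M\sigma}{\sqrt{\alpha\delta Kb}}\le\frac{M^2}{\alpha\delta}+\frac{\sigma^2}{Kb}.\tag{10}$$
∎

### A.5 Proof of Theorem 2

(a) We follow the descent argument of Shi et al. Apply the descent lemma to $z_{t+1}=z_t-\gamma\bar g_t$, and use $-\langle v,v'\rangle\le\frac12\|v-v'\|^2-\frac12\|v'\|^2$. This gives
$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\frac{\gamma(1-L\gamma)}2\mathbb E\|\nabla F(w_t)\|^2+\frac{L^2\gamma^3}2\mathbb E\|\bar r_t\|^2+\frac{L\gamma^2\sigma^2}{2Kb}.$$
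Sum over $t$, and use $L\gamma\le1/2$ and Lemma 2.

(b) Put $W=\mathbb E(\|\hat g\|+L\hat\rho)^2$. Every point on the path of a window has gradient norm at most $\|\hat g\|+L\hat\rho$. In particular, $\mathbb E\|\nabla F(\hat w)\|^2\le W$. Since $T\ge2N$, each $t<T$ is the first or last index of a window, so $Q^2\le2W$.

Theorem 1 with $L\gamma N=1$ gives $W\le64\mathcal E+32R_1^2/N^2$. For $N\ge512$, the terms containing $Q$ satisfy
$$\frac{64Q^2}N+\frac{256QR_1}N\le\frac{Q^2}4+O\Big(\frac{R_1^2}{N^2}\Big)\le\frac W2+O\Big(\frac{R_1^2}{N^2}\Big).$$
Absorbing $W/2$ and substituting $1/N=L\gamma$ gives $W=O(\mathcal B)$. ∎

## Appendix B. Convergence Analysis of AGMC+

### B.1 Proof of Lemma 3

Orthogonal maps preserve norms, so $\mathcal C^+$ satisfies Assumption 1.

Condition on the common seed. The conditional mean of $\mathcal C^+(u)$ is positively homogeneous in $u$. By invariance of the law of $O$, it also commutes with every orthogonal map. It therefore equals $au$, for a scalar $a$ that depends only on the common seed.

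Put $\theta=1-\mathbb E(1-a)^2$. Then
$$(1-\theta)\|u\|^2+\mathbb E\|\mathcal C^+(u)-au\|^2=\mathbb E\|\mathcal C^+(u)-u\|^2\le(1-\delta)\|u\|^2.$$
Hence $\theta\ge\delta$ and $\mathbb E\|\mathcal C^+(u)-au\|^2\le\theta\|u\|^2$. Given the common seed, the vectors $\mathcal C^+(u_k)-au_k$ are centered and independent. Expanding the square proves (5). ∎

### B.2 Proof of Lemma 4

By (5), (6) and convexity,
$$\mathbb E\|\bar r_{t+1}\|^2\le(1-\alpha\theta)\mathbb E\|\bar u_t\|^2+\frac{\alpha\theta}K\mathbb E|u_t|^2.\tag{11}$$
The gradient step of Section A.2, applied to the means, gives
$$\mathbb E\|\bar u_t\|^2\le\mathbb E\|\bar r_t\|^2+\frac{\alpha\theta}2\mathbb E\|\bar u_t\|^2+\frac{2M^2}{\alpha\theta}+\frac{\sigma^2}{Kb}.$$
Let $X=R_2^2/4$. Since $1+\beta/(\alpha K)\le1/\alpha$, we have $R_1^2/K\le X$. Combining the two displays, summing, and using (7) gives
$$\|\bar u\|_T^2\le\frac{4M^2}{\alpha^2\theta^2}+\frac{2\sigma^2}{\alpha\theta Kb}+\frac{2R_1^2}K\le3X.$$
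Then (11) gives $\|\bar r\|_T^2\le4X$. ∎

### B.3 Proof of Theorem 3

By Lemmas 3 and 4, Corollary 1 applies with $R=R_2$. By (10), $S=O(\sigma^2/(Kb)+M^2/(\alpha\delta))$. ∎

## Appendix C. Proof of the Lower Bound

We start from the smooth chain of Carmon et al. (2020) and replace each coordinate by a relay of $n$ coordinates. We then distribute the longer chain over workers and samples.

Several ingredients are borrowed. Rare informative samples are from Arjevani et al. (2023). The odd–even split is from Arjevani and Shamir (2015) and Huang et al. (2022). The random embedding follows Carmon et al. (2020) and Diakonikolas and Guzmán (2019). Yang et al. (2026) used the compressor of part (a) for regret lower bounds.

Auxiliary symbols in this appendix are local to it. We write $x_{\le m}$ for $x$ with all coordinates after the $m$-th set to zero.

### C.1 The Smooth Chain

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $\zeta\in\mathbb R^B$, put
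$$H(\zeta)=-\Psi(1)\Phi(\zeta_1)+\sum_{i=2}^B\big[\Psi(-\zeta_{i-1})\Phi(-\zeta_i)-\Psi(\zeta_{i-1})\Phi(\zeta_i)\big].$$
Lemma 2 of Arjevani et al. (2023) gives the following properties.

- **(H1)** $H(0)-\inf H\le12B$.
- **(H2)** $\nabla H$ is $152$-Lipschitz, and $\|\nabla H\|_\infty\le23$.
- **(H3)** If $|\zeta_l|\le1/2$ for all $l\ge i$, then $\partial_lH(\zeta)=0$ for all $l>i$.
- **(H4)** If $|\zeta_B|\le1$, then $|\partial_iH(\zeta)|>1$ for some $i$.

The functions $\Psi$, $\Phi$, $t\Psi'(t)$ and $t\Phi'(t)$ are bounded. Hence $H$ and $\langle\nabla H(\zeta),\zeta\rangle$ are bounded. Also $H(0)<0$.

Fix a smooth $\psi$ with $\psi(t)=t$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. Put $\psi_a(t)=a\psi(t/a)$, so that $|\psi_a|\le2a$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

### C.2 The Relay Chain

Let $1\le B\le n$, and put
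$$D=Bn,\qquad\epsilon_0=\frac1{10\sqrt n},\qquad\rho_0=\frac{\sqrt n}{1000}.$$
For a small $a>0$, let $a_j=3^ja$. Define $\phi=\phi_n$ on $\mathbb R^n$ by
$$\phi_1(v)=v_1,\qquad\phi_j(v)=v_j+\psi_{a_j}\big(\phi_{j-1}(v)-v_j\big).$$
This function has four properties.

- **(R1)** The entries of $\nabla\phi$ are non-negative and sum to one, and the Hessian of $\phi$ is bounded. Both follow by induction, since $\nabla\phi_j$ is a convex combination of $\nabla\phi_{j-1}$ and the $j$-th unit vector.
- **(R2)** $|\phi(v)-v_n|\le\nu:=2a_n$.
- **(R3)** If $|v_l|\le a$ for all $l\ge j$, then $\phi(v)=\phi_j(v)$. Indeed, $|\phi_j-v_l|\le2a+2a_j\le a_l$ for $l>j$, so every later step leaves the value unchanged.
- **(R4)** The function $E_j(v)=\langle\nabla\phi_j(v),v\rangle-\phi_j(v)$ is bounded. Indeed, $E_1=0$ and $E_j=\psi_{a_j}'(t)E_{j-1}+t\psi_{a_j}'(t)-\psi_{a_j}(t)$, with $t=\phi_{j-1}-v_j$.

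Split $x\in\mathbb R^D$ into consecutive blocks $x^1,\dots,x^B$ of length $n$. Put
$$\zeta_i=x^i_n/\sqrt n,\qquad v^i=(x^i_1,\dots,x^i_{n-1},\zeta_i),\qquad\omega_i=\prod_{l>i}\chi(8\zeta_l),$$
$$Z_i=\zeta_i+\omega_i\big(\phi(v^i)-\zeta_i\big),\qquad h(x)=H(Z_1,\dots,Z_B).$$
Thus $|Z_i-\zeta_i|\le\nu$. The main part of $\nabla h$ is
$$\Gamma(x)=\sum_i\partial_iH(Z)\,q_i,\qquad q_i=(1-\omega_i)\nabla_x\zeta_i+\omega_i\nabla_x\phi(v^i).$$

**Lemma 5.** For sufficiently small $a\le1/8$:

1. $\nabla h$ is Lipschitz, $\|\nabla h-\Gamma\|\le\epsilon_0/4$, and $\|\nabla h\|\le40$.
2. $\langle\Gamma(x),x\rangle$ is bounded.
3. If $|x_D|\le1$, there is a unit vector $p$ with $\langle\Gamma(x'),p\rangle\ge4\epsilon_0$ whenever $\|x'-x\|\le\rho_0$.
4. If $0\le m<D$ and $|x_l|\le a$ for all $l>m$, then $h(x)=h(x_{\le m+1})$.

*Proof.* (1) The map $Z$ has bounded first and second derivatives, so $\nabla h$ is Lipschitz by (H2). Moreover,
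$$\nabla h-\Gamma=\sum_i\partial_iH(Z)\big(\phi(v^i)-\zeta_i\big)\nabla\omega_i,$$
which tends to zero uniformly as $a\to0$.

The $q_i$ have disjoint supports and norm at most one. Let $I$ be the largest index with $|\zeta_I|\ge1/4$, or $I=0$ if there is none. For $i<I$ we have $\omega_i=0$, so $\|q_i\|=n^{-1/2}$. For $i>I$ we have $|Z_i|\le1/4+\nu\le1/2$, so (H3) removes the terms with $i>I+1$. Hence
$$\|\Gamma\|\le23\sqrt{B/n+2}\le23\sqrt3,$$
and $23\sqrt3+\epsilon_0/4<40$.

(2) By (R4), $\langle q_i,x\rangle-Z_i$ is bounded. The claim follows from (H2) and the boundedness of $\langle\nabla H(Z),Z\rangle$.

(3) By (H4), choose $i$ with $|\partial_iH(\zeta(x))|>1$. Let $p'$ equal $(1,\dots,1,\sqrt n)$ on block $i$ and zero elsewhere, so that $\|p'\|\le\sqrt{2n}$. By (R1),
$$\langle\Gamma(x'),p'\rangle=\partial_iH(Z(x')).$$
For small $a$, $\|Z(x')-\zeta(x)\|\le\rho_0/\sqrt n+\nu\sqrt B\le0.002$. By (H2), the displayed quantity has constant sign on the ball and absolute value at least $0.69$. Take $p=\pm p'/\|p'\|$, and note that $0.69/\sqrt{2n}>4\epsilon_0$.

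(4) Let coordinate $m+1$ be the $j$-th coordinate of block $i$. For $l\ge i$ we have $\chi(8\zeta_l)=1$ and $|Z_l|\le1/2$. By (H3), $H(Z)=H(Z_{\le i})$. By (R3), $Z_i=\phi_j(v^i)$. The values $Z_l$ with $l<i$ involve only blocks before $i$. So on the given set, $h$ depends only on the first $m+1$ coordinates. ∎

### C.3 Distributing the Chain

Split the workers into groups $\mathcal K_0,\mathcal K_1$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Each worker samples uniformly from $P$ instances $\xi\in\mathbb R^D$, of which $P-1$ are zero. We call the remaining instance *informative*. For a worker in $\mathcal K_j$, it has
$$\xi_l=\begin{cases}PK/|\mathcal K_j|&\text{if }l\equiv j\pmod2,\\0&\text{otherwise.}\end{cases}$$
Then $0\le\xi_l\le3P$, and the average of $\xi_l$ over all $KP$ instances is one.

For $0<a'\le a/(3P)$, define $h_\xi=h\circ\Pi_\xi$, where
$$\Pi_\xi(x)_l=x_l+(\xi_l-1)\psi_{a'}(x_l).$$
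The Jacobian of $\Pi_\xi$ is diagonal, with $l$-th entry between $1$ and $\xi_l$. These Jacobians average to the identity. Also, $\Pi_\xi(x)-x\to0$ uniformly as $a'\to0$, and $\nabla h$ is Lipschitz. We may therefore fix $a'$ so that the average $\bar h$ of the $h_\xi$ satisfies
$$\|\nabla\bar h-\Gamma\|\le\epsilon_0/2.\tag{12}$$

For $0\le m\le D$, let $m_\xi=m+1$ if $m<D$ and $\xi_{m+1}\ne0$, and let $m_\xi=m$ otherwise. When $|x_l|\le a'$ we have $\Pi_\xi(x)_l=\xi_lx_l$, which is at most $a$ in absolute value. Lemma 5(4) then gives
$$|x_l|\le a'\text{ for all }l>m\quad\Longrightarrow\quad h_\xi(x)=h_\xi(x_{\le m_\xi}).\tag{13}$$

Let $U\in\mathbb R^{d\times D}$ have orthonormal columns $U_1,\dots,U_D$. Set $w_0=0$ and
$$f(w;\xi)=\chi(\|w\|/A)\,h_\xi(U^\top w)+2\epsilon_0\big(\sqrt{1+\|w\|^2}-1\big).\tag{14}$$

**Lemma 6.** For sufficiently large $A$, independent of $d$ and $U$:

1. $F(0)-\inf F\le12B$ and $\|\nabla F_k\|\le164$. The gradient variance is at most $164^2P$, and it is zero if $P=1$.
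2. If $\|w\|>A-\rho_0$ or $|\langle U_D,w\rangle|\le1$, then $w$ is not $(\rho_0,\epsilon_0)$-stationary.

*Proof.* (1) We have $F(0)=H(0)$. Since $\inf H<0$, we also have $F\ge\inf H$, so (H1) bounds the gap. Since $H$ is bounded, for large $A$ we have
$$\|\nabla f(w;\xi)\|\le41\max\{1,\|\xi\|_\infty\}.$$
Averaging over a worker's instances gives $\|\nabla F_k\|\le164$ and a second moment of at most $41^2(1+9P)\le164^2P$.

(2) It suffices to find one unit vector whose inner product with $\nabla F(w')$ is at least $\frac54\epsilon_0$ for all $\|w'-w\|\le\rho_0$.

Suppose first that $\|w\|\le A-\rho_0$ and $|\langle U_D,w\rangle|\le1$. The cutoff then equals one on this ball. Take $p$ from Lemma 5(3) at $x=U^\top w$. By (12),
$$\langle\nabla F(w'),Up\rangle\ge4\epsilon_0-\tfrac12\epsilon_0-2\epsilon_0=\tfrac32\epsilon_0.$$

Suppose next that $\|w\|>A-\rho_0$. By (12), Lemma 5(2) and the boundedness of $H$,
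$$\langle\nabla F(w'),w'/\|w'\|\rangle\ge2\epsilon_0-\tfrac12\epsilon_0-O(1/A),$$
with a constant independent of $d$ and $U$. Replacing $w'/\|w'\|$ by $w/\|w\|$ changes the left side by at most $164\cdot2\rho_0/\|w\|$. For large $A$, the result is at least $\frac54\epsilon_0$. ∎

### C.4 Proof of Theorem 4

We first show that an algorithm fails on (14) with probability at least $2/3$ whenever
$$T\min\{\delta,Kb/P\}\le D/4.\tag{15}$$

**Part (a).** Give every node a counter that starts at zero. A query with sample $\xi$ changes the worker's counter from $m$ to $m_\xi$. When the compressor transmits, all counters are set to their maximum. The counters depend only on the samples and the coins, and the server's counter never exceeds a worker's.

Between transmissions a worker advances at most once, because its samples are supported on one parity. So the server's final counter is at most the number of transmissions. It is also at most the number of informative samples drawn. These numbers have means $\delta T$ and $KbT/P$. By (15) and Markov's inequality, the server's final counter is below $D$ with probability at least $3/4$.

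Draw $U$ uniformly at random. Consider an *ideal run*, in which a query made with counter $m$ and sample $\xi$ is answered using (14) with the columns of $U$ after $m_\xi$ set to zero. Condition on the samples, the coins and the algorithm's seeds. By induction, everything held by a node with counter $m$ is a function of $U_1,\dots,U_m$.

Given these columns, each $U_l$ with $l>m$ is uniform on the unit sphere of their orthogonal complement. Thus a query or output $w$ of that node satisfies
$$\Pr\big(\|w\|\le2A,\ |\langle U_l,w\rangle|\ge a'\big)\le\frac{4A^2}{(d-D)a'^2}.$$
There are at most $(TKb+1)D$ such events. For large $d$, none occurs with probability at least $11/12$.

In that case every ideal answer equals the true answer. If $\|w\|>2A$, the cutoff vanishes near $w$. Otherwise (13) holds in a neighborhood of $U^\top w$, so both values and gradients agree. The true and ideal runs therefore coincide.

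With probability at least $3/4-1/12=2/3$, the output thus satisfies $\|w\|>2A$ or $|\langle U_D,w\rangle|<a'$. By Lemma 6 it is not $(\rho_0,\epsilon_0)$-stationary. Averaging over $U$ gives a fixed instance with at least this failure probability.

**Part (b).** Let $U$ consist of the first $D$ coordinate vectors. By (13) and (14), a query supported on the first $m$ coordinates returns a gradient supported on the first $m_\xi$.

Let $m$ be the largest index that has been non-zero in a message received by the server. By parity, no worker has seen a non-zero coordinate beyond $m+1$. So $m$ increases by at most one per iteration, and only when RBGS keeps coordinate $m+1$, which has probability $\delta$. Also, $m$ is at most the number of informative samples drawn. By (15), the output has $w_D=0$ with probability at least $3/4$, and Lemma 6 applies.

**Scaling.** Choose
$$n=\Big\lfloor\Big(\frac M{1640\epsilon}\Big)^2\Big\rfloor,\qquad B=\Big\lfloor\frac\Delta{2\cdot10^5\rho\epsilon}\Big\rfloor,\qquad P=\max\Big\{1,\Big\lfloor\frac{\sigma^2}{M^2}\Big\rfloor\Big\}.$$
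For small $c$, the condition on $\epsilon$ ensures $1\le B\le n$.

Replace $f(w;\xi)$ by $\lambda_1\lambda_2f(w/\lambda_2;\xi)$, where $\lambda_1=M/164$ and $\lambda_2=\rho/\rho_0$. By Lemma 6, Assumption 2 holds. Since $\lambda_1\lambda_2\le10^4\sqrt2\,\rho\epsilon$, the initial gap is at most $12B\lambda_1\lambda_2\le\Delta$. Since $\lambda_1\epsilon_0\ge\epsilon$, failure at $(\rho_0,\epsilon_0)$ becomes failure at $(\rho,\epsilon)$.

Finally, $D=\Omega(\Delta M^2/(\rho\epsilon^3))$ and $P\ge\sigma^2/(2M^2)$. For small $c$, the bound on $T$ in the theorem therefore implies (15). ∎
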